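# Forward–backward splitting with persistent errors: reduction to a projected recursion on the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the forward–backward algorithm of Dadashi and Postolache for the sum of an inverse strongly monotone operator and a maximal monotone operator on a Hilbert space, assuming that the sum has a zero. Their theorem requires the errors to tend to zero. We let the errors persist, so that the iterates need not converge. Under weaker conditions on the parameters, and for a class of errors containing all relatively compact sequences, the iterates are asymptotic in norm to an explicit projected recursion. This recursion depends on the operators only through the set of zeros. For such errors we obtain a necessary and sufficient condition for convergence to any given point. We characterize the problems for which the reduction holds for all bounded errors. We also prove reduction theorems, with converses, for the algorithm with an additional fixed point mapping, and give applications to equilibrium problems and convex programming.

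**Mathematics Subject Classification** 47H05 · 47H09 · 47J25

## 1 Introduction

Variational inequalities, equilibrium problems and convex programs can often be written as an inclusion $0\in Ax+Bx$ in a Hilbert space, where $A$ is $\alpha$-inverse strongly monotone and $B$ is maximal monotone. Let $Z\ne\emptyset$ be its solution set and $J_\lambda$ the resolvent of $B$. The classical methods are the proximal point algorithm [18] and forward–backward splitting [17]. In general they converge only weakly, and strong convergence is obtained by adding an anchoring term; see Xu [23], Wang and Cui [20], López et al. [14], Wang and Wang [22] and Boţ et al. [4].

Much work concerns the errors that such methods tolerate. Boikanyo and Moroşanu [3] and Yao and Shahzad [24] replaced summability by convergence to zero. Tian and Wang [19] used a square summability condition, and Djafari Rouhani and Moradi [8] allowed certain unbounded errors. More recently, Colao and Foglia [6] treated stochastic gradient errors, and Dumitru and Leuştean [9] gave quantitative results for an inexact Halpern scheme. In each of these results, the hypotheses make the effect of the errors disappear in the limit.

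Dadashi and Postolache [7] considered the algorithm
$$w_n=J_{\lambda_n}(z_n-\lambda_nAz_n),\qquad z_{n+1}=\alpha_nz_n+\beta_nw_n+\gamma_ne_n, \tag{1.1}$$
where $\alpha_n+\beta_n+\gamma_n=1$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Their Theorem 3.1 gives $z_n\to P_Z0$, provided that $e_n\to0$, that $\alpha_n,\beta_n$ stay in a compact subset of $(0,1)$, that $0<\varepsilon\le\lambda_n<2\alpha$, and that $\lambda_{n+1}-\lambda_n\to0$. For a nonexpansive mapping $S$ they also considered
$$w_n=J_{\lambda_n}(z_n-\lambda_nAz_n),\qquad z_{n+1}=\alpha_nSz_n+\beta_nw_n+\gamma_ne_n. \tag{1.2}$$
Their Theorem 3.3 on (1.2) assumes $\inf\alpha_n>0$ together with $\sum\alpha_n<\infty$ or $\alpha_n/\gamma_n\to0$. These assumptions are incompatible, so we treat the two regimes separately.

Here we describe the iterates when the errors neither vanish nor average out. Theorem 3.2 shows, under weaker conditions on the parameters, that for every relatively compact sequence $\{e_n\}$ the iterates of (1.1) satisfy $\|z_n-y_n\|\to0$, where
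$$y_1\in Z,\qquad y_{n+1}=P_Z\big((1-\gamma_n)y_n+\gamma_ne_n\big). \tag{1.3}$$
No compactness or error bound is imposed on the operators. The theorem holds for a larger class of possibly unbounded errors, which we call essentially compact. Within this class it decides, for each individual problem, whether the iterates converge and to which point. We know of no earlier result of this kind for (1.1), even when $A=0$. Three further theorems determine the range of the reduction.

- It holds for all bounded errors if and only if the problem is well posed, in the sense that bounded sequences with vanishing residual approach $Z$ (Theorem 3.5).
- For (1.2), with steps in a compact subset of $(0,2\alpha)$ and no common solution assumed, we find the exact condition on $\{\alpha_n\}$ under which it holds for all problems (Theorem 3.6).
- For (1.2), with the same steps and $\alpha_n,\beta_n$ bounded away from zero, it holds on the set of common solutions when that set is nonempty. Here essential compactness is also necessary, if quasi-nonexpansive mappings $S$ on a larger Hilbert space are admitted (Theorem 3.7).

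Several ingredients come from earlier work. Recursion (1.3) is a catching-up scheme in the sense of Moreau [15], and our stability estimates for it are of his type. Lemma 2.5(i) is a discrete relative of compactness theorems for accretive evolution equations; compare Gutman [11]. Sums over windows and telescoping decompositions of the noise come from stochastic approximation [13, 21]. That a dominant operator acts like the normal cone of its zero set is a familiar idea in multiscale dynamics [1]. Hierarchical fixed point schemes in which the ratio of the weights has a limit were studied in [5, 16].

Section 2 contains the notation and auxiliary lemmas. The reduction theorems and their converses are proved in Sect. 3, and the applications are in Sect. 4.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $B$ is maximal monotone, $J_\lambda=(I+\lambda B)^{-1}$, and $A:H\to H$ satisfies
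$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$
with $\alpha>0$. We assume $Z=(A+B)^{-1}(0)\neq\emptyset$. An operator $A$ given only on a subset extends to $H$, by the Kirszbraun–Valentine theorem applied to $I-2\alpha A$. Put
$$T_\lambda=J_\lambda(I-\lambda A),\qquad G_\lambda=I-T_\lambda,\qquad R(x)=\|G_{2\alpha}x\|.$$

We write $P_C$ for the metric projection onto $C$ and $F(S)$ for the fixed point set of $S$. A mapping $S$ is *quasi-nonexpansive* if $\|Sx-y\|\le\|x-y\|$ for all $x\in H$ and $y\in F(S)$. The mapping $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x\in F(S)$.

We use the following standard facts [2]. The fixed point set of a quasi-nonexpansive mapping is closed and convex. If $S$ is nonexpansive, then $I-S$ is demiclosed at zero. The mapping $T_{2\alpha}$ is nonexpansive, and $F(T_\lambda)=Z$ for all $\lambda>0$. The next lemma is also known; see [10] for steps beyond $2\alpha$.

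**Lemma 2.1** *For $x,y\in H$ and $\lambda,\lambda',\rho>0$,*

(i) $\|(I-\rho G_\lambda)x-(I-\rho G_\lambda)y\|^2\le\|x-y\|^2-\rho\big(2-\rho-\frac{\lambda}{2\alpha}\big)\|G_\lambda x-G_\lambda y\|^2$;

(ii) $\|G_{\lambda'}x\|\le\max\{1,\lambda'/\lambda\}\,\|G_\lambda x\|$.

*Proof* Let $r=G_\lambda x-G_\lambda y$ and $a=Ax-Ay$. Monotonicity of $B$ gives $\langle r-\lambda a,x-y-r\rangle\ge0$. Hence
$$\langle r,x-y\rangle\ge\|r\|^2+\lambda\alpha\|a\|^2-\lambda\langle a,r\rangle\ge\Big(1-\frac\lambda{4\alpha}\Big)\|r\|^2,$$
which yields (i). For $r=G_\lambda x$ and $r'=G_{\lambda'}x$, monotonicity gives $\langle r/\lambda-r'/\lambda',r'-r\rangle\ge0$. Thus $(\|r'\|-\|r\|)(\|r'\|/\lambda'-\|r\|/\lambda)\le0$, which yields (ii). □

**From now on $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.** For a sequence $\{b_n\}$ and a finite interval $K$ of integers, write $b(K)=\sum_{n\in K}b_n$. The *window* at $n$ is
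$$W_n=\{k\ge n:\gamma_n+\dots+\gamma_k\le1\}.$$
For a real sequence put
$$[b_n]=\limsup_{n\to\infty}\ \max_{k\in W_n}\Big(\sum_{i=n}^kb_i\Big)^+ .$$
This functional is monotone, subadditive and positively homogeneous, and $[\gamma_n]=1$. If $b_n\ge0$, $[b_n]<\infty$ and $b_n'=o(b_n)$, then $[b_n']=0$.

Eventually $\gamma(W_n)\ge1/2$. Cutting an interval into consecutive windows and a remainder therefore shows that, if $L>[b_n]$, then
$$b(K)\le L\,(1+2\gamma(K))\quad\text{whenever $\min K$ is large.} \tag{2.1}$$

Call a sequence of numbers or vectors *regular* if it is bounded and $[\|b_{n+1}-b_n\|]<\infty$. A bounded real sequence with $[(b_{n+1}-b_n)^+]<\infty$ is regular. If $\{b_n\}$ is regular and $\|a(K)\|\le\eta$ whenever $\min K$ is large, summation by parts gives
$$[\langle a_n,b_n\rangle]\le\eta\,\big(\sup\|b_n\|+[\|b_{n+1}-b_n\|]\big). \tag{2.2}$$

**Lemma 2.2** *If real sequences satisfy $a_{n+1}\le(1-\gamma_n)a_n+b_n$ for large $n$, then $\limsup a_n\le3[b_n]$.*

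*Proof* Let $L>[b_n]$ and take $m$ large. Define $a'_m=0$ and $a'_{n+1}=(1-\gamma_n)a'_n+b_n$, so that $\limsup(a_n-a_n')\le0$. Given $k\ge m$, let $n\le k$ be the last index with $a'_n\le2L$, and put $K=\{n,\dots,k\}$. By (2.1),
$$a'_{k+1}\le2L-2L\gamma(K)+b(K)\le3L.\qquad\square$$

**Definition 2.3** An *$\varepsilon$-decomposition* of $\{e_n\}$ is a representation
$$\gamma_ne_n=h_n+s_{n+1}-s_n$$
in which $h_n\to0$, $s_n\to0$ and, for some finite-dimensional subspace $V$,
$$[\|h_n\|]<\infty,\qquad[\operatorname{dist}(h_n,V)]\le\varepsilon,\qquad[\|s_n\|^2]\le\varepsilon .$$
The sequence $\{e_n\}$ is *essentially compact* if it has an $\varepsilon$-decomposition for every $\varepsilon>0$.

**Remark 2.4** Essentially compact sequences form a linear space. Taking $s_n=0$ shows that it contains every relatively compact sequence, and hence every bounded sequence if $\dim H<\infty$. It also contains every sequence with $\sum\gamma_n\|e_n\|<\infty$.

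If $H$ is separable and $\gamma_n=1/(n+1)$, it contains almost every path of a stationary ergodic sequence with $\mathbb E\|e_1\|<\infty$. Indeed, Birkhoff's theorem and summation by parts give, almost surely, $\gamma_ne_n\to0$ and $[\gamma_n\operatorname{dist}(e_n,V)]=\mathbb E\operatorname{dist}(e_1,V)$ for each fixed $V$.

In Lemma 2.5 and Proposition 3.1, $C$ is a nonempty closed convex set, $N:H\to H$ is nonexpansive, $\{e_n\}$ is essentially compact, and
$$0\le\sigma_n\le1-\gamma_n,\qquad\sigma_n\to0,\qquad[\sigma_n]<\infty .$$
Fix $\bar p\in C$. Given a decomposition, put
$$\mu_n=\gamma_n+\sigma_n+\|h_n\|,\qquad g_n(y)=h_n-\gamma_ny+\sigma_n(Ny-y),$$
and define
$$p_1=\bar p,\qquad p_{n+1}=P_C\big(p_n+g_n(p_n)\big). \tag{2.3}$$
Then $\mu_n\to0$ and $[\mu_n]<\infty$. The mapping $I+g_n$ is $(1-\gamma_n)$-Lipschitz, $g_n$ is $2\mu_n$-Lipschitz, and $g_n=O(\mu_n)$ on bounded sets. The letter $M$ denotes constants that may depend on the decomposition, but not on the indices or on the mesh $\delta$ introduced below.

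**Lemma 2.5**

(i) *The sequence $\{p_n\}$ is regular and relatively compact.*

(ii) *If $\{p_n'\}$ comes from another decomposition, then $\|p_n-p_n'\|\to0$.*

(iii) *We have $p_n\to p$ if and only if*
$$p\in C\quad\text{and}\quad\big[\langle\gamma_n(e_n-p)+\sigma_n(Np-p),\,y-p\rangle\big]=0\quad\text{for every }y\in C. \tag{2.4}$$

*Proof* (i) Since $\|p_{n+1}-\bar p\|\le(1-\gamma_n)\|p_n-\bar p\|+M\mu_n$, the sequence is bounded by Lemma 2.2. Put
$$f_n=g_n(p_n),\qquad\nu_n=p_n+f_n-p_{n+1}.$$
The norms of $f_n$, $\nu_n$ and $p_{n+1}-p_n$ are at most $M\mu_n$, so $\{p_n\}$ is regular. Also $\langle\nu_n,y-p_{n+1}\rangle\le0$ for $y\in C$.

For $0<\delta<1/2$, cut a tail of $\mathbb N$ into consecutive blocks $K_j=\{n_j,\dots,n_{j+1}-1\}$ with $\delta\le\mu(K_j)\le2\delta$. For $n_j\le n\le n_{j+1}$ and $y\in C$ we have
$$\|p_n-p_{n_j}\|\le M\delta,\qquad\langle\nu(K_j),y-p_n\rangle\le\sum_{i\in K_j}\langle\nu_i,p_{i+1}-p_n\rangle\le M\delta^2. \tag{2.5}$$

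The bounded sequence $\{h(K_j)\}$ is relatively compact. Indeed, for any $\varepsilon'$-decomposition, with data $h_n'$ and $V'$, we have $h(K_j)-h'(K_j)\to0$. Since $K_j\subset W_{n_j}$, it follows that $\limsup_j\operatorname{dist}(h(K_j),V')\le\varepsilon'$.

Consider the $(1-\gamma(K_j))$-Lipschitz mappings
$$\Phi_jy=\big(1-\gamma(K_j)-\sigma(K_j)\big)y+\sigma(K_j)Ny+h(K_j).$$
Summing $p_{n+1}-p_n=f_n-\nu_n$ over $K_j$ gives
$$\|\Phi_jp_{n_j}-p_{n_{j+1}}-\nu(K_j)\|\le M\delta^2. \tag{2.6}$$

Fix $t>0$. By (2.1) there is $L\ge1$, independent of $\delta$, such that $\mu(K)\ge L$ implies $\gamma(K)\ge t$ when $\min K$ is large. Let $m=\lceil L/\delta\rceil$. For large $i$ define
$$q_i=\bar p,\qquad q_{j+1}=P_C\Phi_jq_j\quad(i\le j<i+m).$$
Since $\|q_{j+1}-\bar p\|\le\|q_j-\bar p\|+M\delta$, the numbers $d_j=\|q_j-p_{n_j}\|$ are at most $M_t$, where $M_t$ denotes constants that may also depend on $t$. By (2.5), (2.6) and the projection inequality,
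$$\langle\Phi_jp_{n_j}-p_{n_{j+1}},\,q_{j+1}-p_{n_{j+1}}\rangle\le M_t\delta^2,\qquad\langle\Phi_jq_j-q_{j+1},\,p_{n_{j+1}}-q_{j+1}\rangle\le0 .$$
Adding these gives $d_{j+1}^2\le(1-\gamma(K_j))d_jd_{j+1}+M_t\delta^2$, and so $d_{j+1}^2\le(1-\gamma(K_j))^2d_j^2+2M_t\delta^2$. Consequently
$$d_{i+m}^2\le M\exp(-2t)+M_t\delta .$$

The point $q_{i+m}$ is a fixed continuous function of $m$ triples $(\gamma(K_j),\sigma(K_j),h(K_j))$. It therefore stays in a compact set as $i$ varies. A tail of $\{p_n\}$ lies within $M\delta+(M\exp(-2t)+M_t\delta)^{1/2}$ of this set. Choosing $t$ large and then $\delta$ small shows that $\{p_n\}$ is totally bounded.

(ii) We have
$$\|p_{n+1}-p'_{n+1}\|^2\le(1-\gamma_n)\|p_n-p_n'\|^2+2\langle h_n-h_n',p_n-p_n'\rangle+M(\mu_n+\mu_n')^2 .$$
The sequence $\{p_n-p_n'\}$ is regular, and $h(K)-h'(K)\to0$ as $\min K\to\infty$. Apply (2.2) and Lemma 2.2.

(iii) Since $s_n\to0$, the bracket in (2.4) equals $[\langle g_n(p),y-p\rangle]$. If $p_n\to p$, then $p\in C$ and
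$$g_n(p)=\nu_n+(p_{n+1}-p_n)+o(\mu_n),\qquad\langle\nu_n,y-p\rangle\le\langle\nu_n,p_{n+1}-p\rangle=o(\mu_n).$$
The differences $p_{n+1}-p_n$ telescope, so (2.4) follows.

Conversely, assume (2.4). We have
$$\|p_{n+1}-p\|^2\le(1-\gamma_n)\|p_n-p\|^2+2\langle g_n(p),p_n-p\rangle+M\mu_n^2 .$$
Choose a finite $\delta$-net for $\{p_n\}$ in $C$. On each block, $p_n$ is within $M\delta$ of a single point of the net. Each window meets a bounded number of blocks, so (2.4) gives $[\langle g_n(p),p_n-p\rangle]\le M\delta$. Let $\delta\to0$ and apply Lemma 2.2. □

## 3 Main results

We begin with a comparison principle that covers both algorithms. The difficulty is that the iterates are at first known to approach the solution set only weakly and on average. We therefore test them against the block sums $\nu(K_j)$, which form a relatively compact set.

**Proposition 3.1** *Let $z_n,v_n,u_n\in H$, $R_n\ge0$, $\kappa_n>0$ and $c>0$ have the following properties.*

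(P1) $z_{n+1}=(1-\gamma_n-\sigma_n)v_n+\sigma_nu_n+\gamma_ne_n$.

(P2) *For all large $n$ and all $y\in C$, we have $\|u_n-Ny\|\le\|z_n-y\|$ and*
$$\|v_n-y\|^2\le\|z_n-y\|^2-c\|v_n-z_n\|^2-\kappa_nR_n^2 .$$

(P3) *If $z_{n_k}\rightharpoonup z$ and $R_{n_k}\to0$, then $z\in C$.*

(P4) *For each $\varepsilon>0$, some $\varepsilon$-decomposition has $\mu_n=o(\kappa_n)$. (This is automatic if $\inf\kappa_n>0$.)*

*Let $y_1\in C$ and*
$$y_{n+1}=P_C\big((1-\gamma_n-\sigma_n)y_n+\sigma_nNy_n+\gamma_ne_n\big).$$
*Then $\{z_n\}$ is relatively compact, $\|z_n-y_n\|\to0$, and $z_n\to p$ if and only if (2.4) holds.*

*Proof* It suffices to show that
$$D:=\limsup\|z_n-p_n\|=0 .$$
Indeed, let $z_1'=y_1$, and let $z'_{n+1}$ be the point that is projected in the definition of $y_{n+1}$. Then $\{z_n'\}$ satisfies (P1)–(P4) with $v_n=y_n$, $u_n=Ny_n$, $R_n=\|z_n'-y_n\|$ and $c=\kappa_n=1/2$. The same assertion therefore gives $\|y_n-p_n\|\le\|z_n'-p_n\|\to0$, and the rest follows from Lemma 2.5.

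By Lemma 2.5(ii), $D$ does not depend on the decomposition. Fix an $\varepsilon$-decomposition as in (P4) and put $x_n=z_n-s_n$.

*Step 1: boundedness.* For $y,y'\in C$, (P1) gives
$$x_{n+1}-y'=(v_n-s_n-y)-(\gamma_n+\sigma_n)(v_n-y)+\sigma_n(u_n-Ny)+g_n(y)-(y'-y). \tag{3.1}$$
Subtracting $s_n$ from both $v_n$ and $z_n$ changes $\|v_n-y\|^2-\|z_n-y\|^2$ by $-2\langle s_n,v_n-z_n\rangle$. Hence (P2) and Young's inequality give
$$\|v_n-s_n-y\|^2\le\|x_n-y\|^2-\frac c2\|v_n-z_n\|^2-\kappa_nR_n^2+\frac2c\|s_n\|^2. \tag{3.2}$$

Let $a_n=\max\{1,\|x_n-\bar p\|\}$. Then $\|v_n-s_n-\bar p\|\le a_n+\|s_n\|^2/c$ and $\|u_n-N\bar p\|\le a_n+\|s_n\|$. Taking $y=y'=\bar p$ in (3.1) yields
$$a_{n+1}\le(1-\gamma_n)a_n+\|s_n\|^2/c+M\mu_n .$$
By Lemma 2.2, $\{x_n\}$ is bounded. So are $\{z_n\}$, $\{v_n\}$ and $\{u_n\}$, and $D<\infty$.

*Step 2: an energy inequality.* Let $\{q_n\}\subset C$ be bounded, with $q_{n+1}-q_n=O(\mu_n)$. Put
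$$E_n=\|x_n-q_n\|^2,\qquad\xi_n=g_n(q_n)-(q_{n+1}-q_n).$$
With $y=q_n$ and $y'=q_{n+1}$, identity (3.1) reads $x_{n+1}-q_{n+1}=(v_n-s_n-q_n)+\zeta_n$, where $\zeta_n=O(\mu_n)$. We have
$$v_n-s_n-q_n=(x_n-q_n)+(v_n-z_n),\qquad\|u_n-Nq_n\|\le E_n^{1/2}+\|s_n\|.$$
It follows that
$$\langle\zeta_n,v_n-s_n-q_n\rangle\le-\gamma_nE_n+\langle\xi_n,x_n-q_n\rangle+O(\mu_n)\|v_n-z_n\|+o(\mu_n).$$
Expand the square and use (3.2). The term $O(\mu_n)\|v_n-z_n\|$ is absorbed by $\frac c2\|v_n-z_n\|^2$ at a cost $O(\mu_n^2)$. We obtain
$$E_{n+1}\le(1-2\gamma_n)E_n-\kappa_nR_n^2+\frac2c\|s_n\|^2+2\langle\xi_n,x_n-q_n\rangle+o(\mu_n). \tag{3.3}$$

*Step 3: weak behaviour of the iterates.* Take $q_n\equiv y\in C$ in (3.3). This shows that $\{\|x_n-y\|^2\}$ is regular. Summing over windows gives $[\kappa_nR_n^2]<\infty$, so $[\mu_nR_n^2]=0$ by (P4). We deduce two facts.

(a) *Let $\{b_n\}$ be a bounded real sequence with $\limsup_kb_{n_k}\le0$ whenever $x_{n_k}$ converges weakly to a point of $C$. Then $[\mu_nb_n^+]=0$.*

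Indeed, fix $\eta>0$. By (P3) and weak compactness, $R_n$ is bounded away from zero on the large indices with $b_n>\eta$. Hence $b_n^+\le\eta+M_\eta R_n^2$ eventually, and $[\mu_nb_n^+]\le\eta[\mu_n]$.

(b) *For $w\in H$ and $\eta>0$, there is a regular real sequence $\{b_n\}$ with $[\mu_n|\langle x_n,w\rangle-b_n|]\le\eta$.*

Let $X=\operatorname{span}(C-C)$. For $y,y'\in C$, the quantities $2\langle x_n,y'-y\rangle$ and $\|x_n-y\|^2-\|x_n-y'\|^2$ differ by a constant, as in the proof of Opial's lemma. Thus $\{\langle x_n,w\rangle\}$ is itself regular when $w\in X$. When $w\in X^\perp$, fact (a) gives $[\mu_n|\langle x_n-\bar p,w\rangle|]=0$. Since $X+X^\perp$ is dense and $\{x_n\}$ is bounded, (b) follows.

*Step 4: comparison with an interpolant.* We use $f_n$, $\nu_n$ and the blocks of mesh $\delta$ from the proof of Lemma 2.5. For $n\in K_j$ put
$$\theta_n=\mu_n/\mu(K_j),\qquad\tilde f_n=f_n-\theta_nf(K_j).$$
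Define $q_{n_j}=p_{n_j}$ and
$$q_{n+1}-q_n=\theta_n(p_{n_{j+1}}-p_{n_j})=\theta_n\big(f(K_j)-\nu(K_j)\big).$$
Then $q_n\in C$, $\|q_{n+1}-q_n\|\le M\mu_n$ and $\|q_n-p_n\|\le M\delta$. For this choice,
$$\langle\xi_n,x_n-q_n\rangle\le\theta_n\langle\nu(K_j),x_n-p_n\rangle+\langle\tilde f_n,x_n-p_n\rangle+M\delta\mu_n. \tag{3.4}$$

Consider the first term. The vectors $f(K_j)-h(K_j)$ lie in the convex hull of the relatively compact set $\{0,-p_n,Np_n-p_n:n\ge1\}$. Therefore the vectors $\nu(K_j)=f(K_j)-(p_{n_{j+1}}-p_{n_j})$ form a relatively compact set. Weak convergence is uniform on such a set. By (2.5), fact (a) thus applies to
$$b_n=\langle\nu(K_j),x_n-p_n\rangle/\mu(K_j)-M\delta,$$
and gives
$$[\theta_n\langle\nu(K_j),x_n-p_n\rangle]\le M\delta. \tag{3.5}$$

Now consider the second term. Since $\{p_n\}$ is relatively compact, we can enlarge the finite-dimensional space $V$, independently of $\delta$, so that $[\operatorname{dist}(f_n,V)]\le2\varepsilon$. Let $Q=I-P_V$. A window meets at most two blocks that it does not contain, so $[\|Q\tilde f_n\|]\le4\varepsilon+M\delta$. Hence
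$$[\langle Q\tilde f_n,x_n-p_n\rangle]\le(4\varepsilon+M\delta)D. \tag{3.6}$$

Let $w$ belong to an orthonormal basis of $V$. The numbers $\langle\tilde f_n,w\rangle$ have modulus at most $M\mu_n$ and sum to zero on each block. Their sum over any interval therefore has modulus at most $M\delta$. By (b), the regularity of $\{p_n\}$ and (2.2),
$$[\langle\tilde f_n,w\rangle\langle w,x_n-p_n\rangle]\le M_\eta\delta+M\eta\qquad\text{for every }\eta>0. \tag{3.7}$$
Here $M_\eta$ is independent of $\delta$, because the sequence in (b) is.

Insert (3.4)–(3.7) into (3.3) and apply Lemma 2.2. Letting $\delta\to0$ and then $\eta\to0$, we find
$$D^2\le6\varepsilon/c+24\varepsilon D .$$
Neither $D$ nor $c$ depends on $\varepsilon$, so $D=0$. □

**Theorem 3.2** *Let $\beta_n,\lambda_n>0$ and $\alpha_n=1-\beta_n-\gamma_n$, and suppose that*
$$\inf_n\beta_n\lambda_n>0,\qquad\limsup_{n\to\infty}\Big(\beta_n+\frac{\lambda_n}{2\alpha}\Big)<2. \tag{3.8}$$
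*Let $\{e_n\}$ be essentially compact. Let $\{z_n\}$ be generated by (1.1) from any $z_1\in H$, and let $\{y_n\}$ be generated by (1.3). Then $\{z_n\}$ is relatively compact and*
$$\|z_n-y_n\|\to0 .$$
*Moreover, $z_n\to p$ if and only if $p\in Z$ and*
$$\limsup_{n\to\infty}\ \max_{k\in W_n}\sum_{i=n}^k\gamma_i\langle e_i-p,y-p\rangle\le0\qquad\text{for every }y\in Z. \tag{3.9}$$
*If $\{e_n\}$ is relatively compact, the first condition in (3.8) can be weakened to $\gamma_n=o(\beta_n\lambda_n^2)$.*

*Proof* Put $\rho_n=\beta_n/(1-\gamma_n)$ and $v_n=z_n-\rho_nG_{\lambda_n}z_n$. Then $z_{n+1}=(1-\gamma_n)v_n+\gamma_ne_n$. For some $\eta>0$ and all large $n$, we have $2-\rho_n-\lambda_n/(2\alpha)\ge\eta$. In particular $\rho_n<2$ and $\lambda_n<4\alpha$. For $y\in Z$, Lemma 2.1 gives
$$\begin{aligned}\|v_n-y\|^2&\le\|z_n-y\|^2-\eta\rho_n\|G_{\lambda_n}z_n\|^2\\&\le\|z_n-y\|^2-\frac\eta4\|v_n-z_n\|^2-\kappa_nR(z_n)^2,\end{aligned} \tag{3.10}$$
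where $\kappa_n=\eta\beta_n\lambda_n^2/(32\alpha^2)$.

Apply Proposition 3.1 with $C=Z$, $\sigma_n=0$, $N=I$, $u_n=z_n$ and $R_n=R(z_n)$. Property (P3) is the demiclosedness of $I-T_{2\alpha}$. Property (P4) holds because (3.8) implies $\inf\kappa_n>0$. For relatively compact errors we can take $h_n=\gamma_ne_n$, and then (P4) needs only $\gamma_n=o(\kappa_n)$. □

**Remark 3.3** The hypotheses of [7, Theorem 3.1] imply (3.8), and $e_n\to0$ implies (3.9) for $p=P_Z0$. That theorem is therefore a special case.

Recursion (1.3) cannot be replaced by the projection of the errors or of their weighted means. Let $Z=[0,\infty)\subset\mathbb R$, and let $e_n$ equal $1$ and $-1$ on alternate intervals whose $\gamma$-sums tend to $\log2$. The cluster set of $\{y_n\}$, and hence of $\{z_n\}$, is $[0,1/2]$. By contrast, $P_Ze_n\in\{0,1\}$, and the means $m_{n+1}=(1-\gamma_n)m_n+\gamma_ne_n$ have cluster set $[-1/3,1/3]$.

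For $A=0$ the steps need not be bounded.

**Corollary 3.4** *If $A=0$, the conclusions of Theorem 3.2 hold for essentially compact errors whenever $\inf\beta_n>0$, $\limsup\beta_n<2$ and $\inf\lambda_n>0$.*

*Proof* Let $\alpha\to\infty$ in Lemma 2.1(i), and repeat the preceding proof with $R_n=\|z_n-w_n\|$ and constant $\kappa_n$. Property (P3) follows from Lemma 2.1(ii) and the demiclosedness of $I-J_1$. □

We next determine when the compactness assumption on the errors can be dropped.

**Theorem 3.5** *Fix $A$, $B$, starting points, and parameters as in Theorem 3.2 that satisfy (3.8). The following are equivalent.*

(i) *The sequences (1.1) and (1.3) satisfy $\|z_n-y_n\|\to0$ for every bounded $\{e_n\}$.*

(ii) *Every bounded sequence $\{u_k\}$ with $R(u_k)\to0$ satisfies $\operatorname{dist}(u_k,Z)\to0$.*

*Proof* For bounded errors, $\{z_n\}$ and $\{y_n\}$ are bounded, by (3.10) and Lemma 2.2.

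Assume (ii) and put $d_n=\operatorname{dist}(z_n,Z)$. By (3.10), there is $\kappa>0$ such that, for large $n$,
$$d_{n+1}^2\le d_n^2-\kappa R(z_n)^2+M\gamma_n .$$
Fix $\eta>0$. For large $n$, condition (ii) forces $d_n^2$ to decrease by a fixed amount whenever $d_n\ge\eta$. Its increases tend to zero, so $d_n\to0$.

The vector $\nu_n=(1-\gamma_n)y_n+\gamma_ne_n-y_{n+1}$ is normal to $Z$ at $y_{n+1}$, and $\|\nu_n\|\le M\gamma_n$. Since $z_{n+1}-y_{n+1}=(1-\gamma_n)(v_n-y_n)+\nu_n$, we get
$$\begin{aligned}\|z_{n+1}-y_{n+1}\|^2&\le(1-\gamma_n)\|z_n-y_n\|^2+2\langle\nu_n,z_{n+1}-y_{n+1}\rangle\\&\le(1-\gamma_n)\|z_n-y_n\|^2+M\gamma_nd_{n+1}.\end{aligned}$$
Lemma 2.2 gives (i).

If (ii) fails, choose a bounded sequence with $R(u_k)\to0$ and $\inf_k\operatorname{dist}(u_k,Z)>0$. Split $\mathbb N$ into consecutive intervals $K_k$ with $\gamma(K_k)\ge k$. After passing to a subsequence of $\{u_k\}$, we may assume $|K_k|R(u_k)\to0$. Set $e_n=u_k$ on $K_k$. For large $k$, Lemma 2.1 gives
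$$\|z_{n+1}-u_k\|\le(1-\gamma_n)\|z_n-u_k\|+4R(u_k)\qquad(n\in K_k).$$
The distance from $u_k$ to the iterate produced at the end of $K_k$ therefore tends to zero. Hence $\operatorname{dist}(z_n,Z)\not\to0$, and (i) fails. □

We now turn to algorithm (1.2). In the next two theorems,
$$\alpha_n\ge0,\quad\beta_n>0,\quad\alpha_n+\beta_n+\gamma_n=1,\quad0<\inf\lambda_n\le\sup\lambda_n<2\alpha. \tag{3.11}$$
The first does not require $S$ to have a fixed point in $Z$.

**Theorem 3.6** *Assume (3.11), and let*
$$y_1\in Z,\qquad y_{n+1}=P_Z(\alpha_nSy_n+\beta_ny_n+\gamma_ne_n).$$

(i) *Suppose that $\alpha_n\to0$ and $[\alpha_n]<\infty$. If $S:H\to H$ is nonexpansive and $\{e_n\}$ is essentially compact, then the iterates of (1.2) are relatively compact and $\|z_n-y_n\|\to0$. They converge to $p$ if and only if (2.4) holds with $C=Z$, $N=S$ and $\sigma_n=\alpha_n$.*

(ii) *If either condition on $\{\alpha_n\}$ fails, then $\|z_n-y_n\|\not\to0$ for some problem in $\mathbb R^2$ with $B=0$, $e_n=0$ and $S$ a metric projection.*

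*Proof* (i) Apply Proposition 3.1 with $C=Z$, $N=S$, $\sigma_n=\alpha_n$, $v_n=w_n$, $u_n=Sz_n$ and $R_n=R(z_n)$. Lemma 2.1 with $\rho=1$ gives (P2) with constant $\kappa_n$.

(ii) Write the points of $\mathbb R^2$ as $(a,b)$, and put
$$S(a,b)=(1,b),\qquad\ell_j(a,b)=\Big(a-\frac{1+b}{j}\Big)^+,\qquad A=\nabla\Big(\frac12\sum_{j\ge1}c_j\ell_j^2\Big),$$
where $c_j>0$ and $2\sum c_j\le1/\alpha$. Then $A$ is a $1/\alpha$-Lipschitz gradient of a convex function. It is $\alpha$-inverse strongly monotone by the Baillon–Haddad theorem [2].

If $[\alpha_n]=\infty$, we first choose windows $K_k$ with $\min K_k\to\infty$ and $\sum_{n\in K_k}\alpha_n\ge k$. We then also require $|K_k|\sum_{j>k}c_j\le1$ for all $k$.

The set $Z$ is the common zero set of the $\ell_j$, so $0\in Z\subset\{a\le0\}$. Hence $y_1=0$ gives $y_n\equiv0$. Suppose that $z_n=(a_n,b_n)\to0$. The algorithm reads
$$\begin{aligned}a_{n+1}&=(1-\gamma_n)a_n+\alpha_n(1-a_n)-\beta_n\lambda_n\sum_jc_j\ell_j(z_n),\\b_{n+1}&=(1-\gamma_n)b_n+\beta_n\lambda_n\sum_j\frac{c_j}j\ell_j(z_n).\end{aligned}$$
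The first equation forces $\alpha_n\to0$, so we must be in the case $[\alpha_n]=\infty$. Summing the second equation over $K_k$ gives
$$\sum_{n\in K_k}\beta_n\lambda_n\sum_{j\le k}c_j\ell_j(z_n)=o(k).$$
The corresponding sum over $j>k$ is $o(1)$, because eventually $\ell_j(z_n)\le|a_n|$ for all $j$. Summing the first equation now gives $\sum_{n\in K_k}\alpha_n=o(k)$, a contradiction. □

**Theorem 3.7** *Assume (3.11) and $\inf\alpha_n\beta_n>0$.*

(i) *Let $S:H\to H$ be quasi-nonexpansive with $I-S$ demiclosed at zero; for example, let $S$ be nonexpansive. Suppose that $C=F(S)\cap Z\ne\emptyset$ and that $\{e_n\}$ is essentially compact. Then the iterates of (1.2) are relatively compact and $\|z_n-y_n\|\to0$, where $\{y_n\}$ is given by (1.3) with $C$ in place of $Z$. They converge to $p$ if and only if $p\in C$ and (3.9) holds for every $y\in C$.*

(ii) *Suppose that $\{e_n\}\subset H$ is not essentially compact. Then on $H\times\ell^2\times\mathbb R$ there is a quasi-nonexpansive $S$, with $I-S$ demiclosed at zero and $F(S)=\{0\}$, such that (1.2) with $A=B=0$ fails to converge to $0$ from some starting point. In particular $\|z_n-y_n\|\not\to0$.*

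*Proof* Put $\rho_n=\beta_n/(1-\gamma_n)$ and $a=\inf\alpha_n>0$, so that $1-\rho_n\ge a$.

(i) Let $v_n=(1-\rho_n)Sz_n+\rho_nw_n$. For $y\in C$, Lemma 2.1(i) gives
$$\|v_n-y\|^2\le\|z_n-y\|^2-\rho_n\Big(1-\frac{\lambda_n}{2\alpha}\Big)\|z_n-w_n\|^2-\rho_n(1-\rho_n)\|Sz_n-w_n\|^2 .$$
Both coefficients are bounded away from zero. The number $R_n=\|z_n-w_n\|+\|Sz_n-w_n\|$ dominates $\|v_n-z_n\|$, $\|z_n-Sz_n\|$ and a fixed positive multiple of $R(z_n)$. So Proposition 3.1 applies with $\sigma_n=0$, $N=I$, $u_n=z_n$ and constant $\kappa_n$.

(ii) If $\gamma_ne_n\not\to0$, take $S=0$. Assume from now on that $\gamma_ne_n\to0$.

*Step 1: test paths.* Let $H_0$ be the closed span of the errors. Let $P_m$ be the projection onto $V_m=\operatorname{span}\{e_1,\dots,e_m\}$, and let $Q_m=I-P_m$. Partition $\mathbb N$ into consecutive windows $K_j=W_{n_j}$. Every window meets at most two of them. An *$m$-path* on $K_j$ is a family $(\eta_n)_{n\in K_j}$ in $H_0$ with
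$$\|P_m\eta_n\|\le\frac1m,\qquad\|Q_m\eta_n\|\le1,\qquad\sum_{n_j<n<n_{j+1}}\|\eta_n-\eta_{n-1}\|^2\le1 .$$
We claim that there is $\varepsilon>0$ such that, for every $m$, infinitely many $K_j$ carry an $m$-path with
$$\sum_{n\in K_j}\gamma_n\langle e_n,\eta_n\rangle>\varepsilon. \tag{3.12}$$

Suppose not. Then for each $\varepsilon>0$ there is $m$ such that, for all large $j$, this sum is at most $\varepsilon$ on all $m$-paths. Embed the families $\eta$ in $\ell^\infty(V_m)\times\ell^\infty(H_0\cap V_m^\perp)\times\ell^2(H_0)$, with finite index sets and the maximum norm, by
$$\eta\mapsto\big((mP_m\eta_n),\,(Q_m\eta_n),\,(\eta_{n-1}-\eta_n)\big).$$
The sum in (3.12) is a functional of norm at most $\varepsilon$ on the image. Extending it by the Hahn–Banach theorem gives $\gamma_ne_n=h_n+s_{n+1}-s_n$ on $K_j$, where $s_{n_j}=s_{n_{j+1}}=0$ and
$$\sum_{K_j}\|P_mh_n\|\le m\varepsilon,\qquad\sum_{K_j}\|Q_mh_n\|\le\varepsilon,\qquad\sum_{K_j}\|s_n\|^2\le\varepsilon^2 .$$

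We modify this representation so that its terms tend to zero. Put $\omega_j=1/j+\max_{K_j}\|\gamma_ne_n\|$, which tends to zero. Let $s_n'$ be the sum of the projections of $P_ms_n$ and $Q_ms_n$ onto the ball of radius $\omega_j^{1/3}$ about $0$. Then $s_n''=s_n-s_n'$ is nonzero for at most $\varepsilon^2\omega_j^{-2/3}$ indices in $K_j$. The identity minus a metric projection is nonexpansive, so
$$\|P_m(s''_{n+1}-s''_n)\|\le\|P_m(s_{n+1}-s_n)\|\le\|P_mh_n\|+\omega_j,$$
and likewise for $Q_m$. Hence $h_n'=h_n+s''_{n+1}-s''_n$ satisfies
$$\sum_{K_j}\|P_mh_n'\|\le2m\varepsilon+o(1),\qquad\sum_{K_j}\|Q_mh_n'\|\le2\varepsilon+o(1).$$
Also $\gamma_ne_n=h_n'+s'_{n+1}-s'_n$ and $\|s_n'\|\le\|s_n\|$. Since $s_n'\to0$, we have $h_n'\to0$ as well. On the finitely many remaining windows take $s_n'=0$. This is a $\max\{4\varepsilon,2\varepsilon^2\}$-decomposition. As $\varepsilon$ is arbitrary, $\{e_n\}$ is essentially compact, a contradiction. The claim follows.

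*Step 2: linear contractions that follow the paths.* Choose $j_1<j_2<\cdots$ and, on each $K_{j_m}$, an $m$-path satisfying (3.12). Let $\{b_m\}$ be the standard basis of $\ell^2$ and $t=a/4$. For $n\in K_{j_m}$ define the unit vectors
$$u_n=\big(t\eta_n,\ (1-t^2\|\eta_n\|^2)^{1/2}\,b_m\big)\in H\times\ell^2 .$$
They tend weakly to zero, because $\bigcup_mV_m$ is dense in $H_0$.

For $n\in K_{j_m}$ other than the first index, put $d_n=\|u_n-u_{n-1}\|$, $\vartheta_n=1-d_n^2/a$ and
$$L_nx=\frac{\langle x,\vartheta_nu_{n-1}-\rho_nu_n\rangle}{1-\rho_n}\,u_n .$$
Put $L_n=0$ for all other $n$. Since $t\|\eta_n\|\le1/2$, we have $d_n\le2t\|\eta_n-\eta_{n-1}\|$. Thus $\sum d_n^2\le a^2/4$ on each chosen window. Using $1-\rho_n\ge a$, we get
$$\|\vartheta_nu_{n-1}-\rho_nu_n\|^2=(1-\rho_n-d_n^2/a)^2+\vartheta_n\rho_nd_n^2\le(1-\rho_n)^2,$$
so $\|L_n\|\le1$.

Let $x_1=0$ and $x_{n+1}=\alpha_nL_nx_n+\beta_nx_n+\gamma_ne_n$. For $n\in K_{j_m}$ other than the first index,
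$$\langle x_{n+1},u_n\rangle=(1-\gamma_n)\vartheta_n\langle x_n,u_{n-1}\rangle+t\gamma_n\langle e_n,\eta_n\rangle .$$
The sums of $1-(1-\gamma_n)\vartheta_n$ over these indices are at most $2$. If $x_n\to0$, summing the identity would show that the left side of (3.12) tends to zero; the omitted first term does so because $\gamma_ne_n\to0$. Hence $x_n\not\to0$.

*Step 3: a single mapping.* Let $\tau_1=1$ and $\tau_{n+1}=\beta_n\tau_n$. These positive numbers decrease strictly to zero. On $(H\times\ell^2)\times\mathbb R$ define $S(x,\tau_n)=(L_nx,0)$, and let $S=0$ elsewhere. Then $\|Sz\|\le\|z\|$ and $F(S)=\{0\}$.

Suppose that $z^k\rightharpoonup z$ and $z^k-Sz^k\to0$. The last coordinate of $z^k$ tends to zero. So each $Sz^k$ is zero or a bounded multiple of some $(u_n,0)$, with $n\to\infty$ as $k\to\infty$. It follows that $z=0$, which proves demiclosedness. Finally, (1.2) started at $(0,1)$ produces $z_n=(x_n,\tau_n)\not\to0$. □

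Part (ii) uses the larger class of quasi-nonexpansive mappings. We do not claim that essential compactness is necessary for (1.1), or for (1.2) with $S$ nonexpansive.

## 4 Applications

We first consider equilibrium problems. Let $\Omega\subset H$ be nonempty, closed and convex. Let $\Theta:\Omega\times\Omega\to\mathbb R$ satisfy $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$. Assume that $\Theta$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. By [12], the operator
$$B^\Theta x=\{v\in H:\Theta(x,y)\ge\langle v,y-x\rangle\ \text{for all }y\in\Omega\}\qquad(x\in\Omega),$$
with empty values outside $\Omega$, is maximal monotone. Its zero set is
$$EP(\Theta)=\{x\in\Omega:\Theta(x,y)\ge0\ \text{for all }y\in\Omega\}.$$

**Theorem 4.1** *Suppose that $EP(\Theta)\ne\emptyset$, that $S:H\to H$ is nonexpansive, and that $\{e_n\}$ is essentially compact. Let $\alpha_n\ge0$, $\beta_n>0$, $\alpha_n+\beta_n+\gamma_n=1$ and $0<\inf\lambda_n\le\sup\lambda_n<\infty$. Define $w_n\in\Omega$ and $z_{n+1}$ by*
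$$\lambda_n\Theta(w_n,y)+\langle y-w_n,w_n-z_n\rangle\ge0\quad(y\in\Omega),\qquad z_{n+1}=\alpha_nSz_n+\beta_nw_n+\gamma_ne_n .$$

(i) *If $\alpha_n\to0$ and $[\alpha_n]<\infty$, the conclusions of Theorem 3.6(i) hold with $Z=EP(\Theta)$.*

(ii) *If $\inf\alpha_n\beta_n>0$ and $C=F(S)\cap EP(\Theta)\ne\emptyset$, the conclusions of Theorem 3.7(i) hold.*

*Proof* The inequality says that $w_n=(I+\lambda_nB^\Theta)^{-1}z_n$. Take $A=0$, $B=B^\Theta$ and $\alpha>\sup\lambda_n$. □

In convex programming, the reduction shows that the algorithm asymptotically performs projected gradient steps on the set of minimizers, although it never computes a projection onto that set.

**Theorem 4.2** *Let $f,\psi:H\to\mathbb R$ be convex and differentiable, with $\nabla f$ being $1/\alpha$-Lipschitz and $\nabla\psi$ being $2$-Lipschitz. Let $g$ be proper, convex and lower semicontinuous, with $Z=\operatorname{argmin}(f+g)\ne\emptyset$. Assume (3.11), $\alpha_n\to0$ and $[\alpha_n]<\infty$, and let $\{e_n\}$ be essentially compact. Then the sequences*
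$$\begin{aligned}z_{n+1}&=\alpha_n\big(z_n-\nabla\psi(z_n)\big)+\beta_n\operatorname{prox}_{\lambda_ng}\big(z_n-\lambda_n\nabla f(z_n)\big)+\gamma_ne_n,\\y_{n+1}&=P_Z\big(y_n-\alpha_n\nabla\psi(y_n)-\gamma_n(y_n-e_n)\big)\end{aligned}$$
*satisfy $\|z_n-y_n\|\to0$ for all $z_1\in H$ and $y_1\in Z$.*

*Suppose in addition that $\gamma_n=1/(n+1)$, and that the Cesàro means of $\alpha_n/\gamma_n$ and of $e_n$ converge to $\tau$ and (in norm) to $u$. Then $z_n$ converges strongly to the minimizer $p$ of $\tau\psi+\frac12\|\cdot-u\|^2$ on $Z$.*

*Proof* Apply Theorem 3.6(i) with $A=\nabla f$, $B=\partial g$ and $S=I-\nabla\psi$. Its hypotheses on $A$ and $S$ follow from the Baillon–Haddad theorem.

For the last assertion, summation by parts shows that the partial sums of $\gamma_i(e_i-u)$ and of $\alpha_i-\tau\gamma_i$ within $W_n$ tend uniformly to zero. Condition (2.4) then follows from the optimality condition $\langle u-p-\tau\nabla\psi(p),y-p\rangle\le0$ for $y\in Z$. □
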